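# The Implicit Bias of SGD with Fractional Gradient Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient noise in neural network training has been reported to be correlated in time. This has led to a model of stochastic gradient descent (SGD) driven by fractional Brownian motion, whose fractal dimension is used to predict generalization. We determine the small learning rate limit of SGD with state-dependent fractional noise near a manifold of minima, for every vector of Hurst exponents. When all exponents are below $1/2$, the limit is deterministic: SGD follows the gradient flow of the gradient variance along the manifold. The limiting test error is then independent of the exponents, and hence of the fractal dimension of the noise. Above $1/2$, the limit is either a fractional equation on the manifold or a flow involving a fractional power of the Hessian, which can favor sharp minima. For label noise we find a second transition. The bias toward flat minima persists for $H<3/4$, while for $H>3/4$ it is overtaken by a diffusion along Lie brackets of the per-example gradients. The method also gives the long-time limit of SGD with random reshuffling.

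## 1 Introduction

Overparameterized neural networks have a continuum of weights that minimize the training loss, and these weights can differ widely in test error. To explain generalization, one has to know which of them the optimizer selects. In a long run of SGD, the gradient noise makes this selection.

Earlier studies of this noise fall into three groups. The first assumes independence across iterations. Blanc et al. [2] and Damian et al. [3] showed that label noise penalizes the trace of the Hessian. Li, Wang and Arora [4] gave a general theory: over $\eta^{-2}$ steps with learning rate $\eta$, SGD converges to a diffusion on the manifold of minima. Their proof and its extension in [6] rest on Katzenberger's theorem for semimartingales [5].

The second group models the noise as fractional Gaussian noise [7], [8]. Tan, Zhang, Liu and Gong [1] regard SGD as the Euler scheme of an equation driven by fractional Brownian motion (FBM). They estimate the generalization gap from the Hausdorff dimension of the noise, in the spirit of other fractal bounds [9], [10]. The dimensions they report, close to $3$, correspond to Hurst exponents near $1/3$. Their convergence theorem requires a constant noise coefficient.

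The third group treats particular correlations, including anticorrelated additive perturbations [11] and sampling without replacement [12], [13]. The latter two works identify the gradient variance as a regularizer by expanding the updates over an epoch.

To our knowledge, there is no limit theorem that says which minimum SGD selects when fractional noise depends on the weights. Katzenberger's theorem does not apply, because FBM is not a semimartingale. We answer this question for all Hurst exponents. With $H$ the largest exponent, the results are as follows.

| Noise | Exponent | Number of steps | Limit on the manifold |
|---|---|---|---|
| General | $H<1/2$ | $\eta^{-2}$ | Deterministic flow, independent of the exponents |
| General | $H=1/2$ | $\eta^{-2}$ | Diffusion, that of [4] for white noise |
| General | $H>1/2$ | $\eta^{-1/H}$ | Driftless equation driven by FBM |
| Normal to the manifold | $H>1/2$ | $\eta^{-(3-2H)}$ | Flow involving $(\nabla^2L)^{1-2H}$ |
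| Label noise | $H<3/4$ | $\eta^{-2}$ | Gradient flow of $\operatorname{tr}\nabla^2L$ |
| Label noise | $H>3/4$ | $\eta^{-(5-4H)}$ | Diffusion along Lie brackets |

Several ingredients have precedents. A discrete recursion with correlated noise is known to acquire a drift correction [14], and the Euler scheme needs such a correction when $H<1/2$ [15]. Diffusions arise from FBM in other multiscale systems [16]. We use expansions of random slow manifolds, as in [17], and Gordin's martingale decomposition [18]. The main step for label noise is a cancellation at frequency zero, which makes Gordin's method available despite long memory.

Section 2 collects background and Section 3 states the limit theorems. Section 4 gives consequences and examples. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Fractional Gaussian Noise

**Definition 1.** FBM with exponent $H\in(0,1)$ is the continuous centered Gaussian process with $B_0=0$ and $\mathbb E|B_t-B_s|^2=|t-s|^{2H}$ [19]. Its increments $\xi_k=B_{k+1}-B_k$, $k\in\mathbb Z$, form *fractional Gaussian noise*.

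The correlation $\rho_H(k)=\mathbb E\xi_0\xi_k$ vanishes for $k\ne0$ if $H=1/2$. Otherwise $\rho_H(k)\sim H(2H-1)k^{2H-2}$. Moreover,
$$
\sum_{0\le j<k<n}\rho_H(k-j)=\frac{n^{2H}-n}{2},\qquad \sum_{k\ge1}\rho_H(k)=-\frac12\quad\text{if }H<\frac12. \tag{1}
$$

### 2.2 Manifold of Minima

Let $L:\mathbb R^d\to\mathbb R$ be smooth, meaning $C^\infty$.

**Definition 2.** A smooth embedded submanifold $M$ is a *manifold of minima* if, at each $z\in M$, we have $\nabla L(z)=0$ and the Hessian $K=\nabla^2L(z)$ is positive semidefinite with kernel $T_zM$.

Let $P$ be the orthogonal projection onto $T_zM$, and put $Q=I-P$ and $\nabla_M=P\nabla$. Powers of $K$ are taken on the normal space.

Let $\mathcal U$ be the set of points from which gradient flow converges to a point of $M$, and let $\Phi:\mathcal U\to M$ give that point. The set $\mathcal U$ is open, the map $\Phi$ is smooth, and
$$
D\Phi\,\nabla L=0\ \text{ on }\mathcal U,\qquad D\Phi=P\ \text{ on }M; \tag{2}
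$$
see [20], [4].

## 3 Methodology

### 3.1 Problem Setup

We study the recursion
$$
w_{k+1}=w_k-\eta\nabla L(w_k)+\eta\sum_{i=1}^m V_i(w_k)\,\xi^i_k. \tag{3}
$$

**Assumption 1.** The loss $L$ and the vector fields $V_i$ are smooth, $M$ is a manifold of minima, and $w_0\in\mathcal U$ is fixed.

This is the geometric setting of [4]. It requires neither convexity nor nondegenerate noise.

**Assumption 2.** The sequences $\xi^1,\dots,\xi^m$ are independent fractional Gaussian noises with exponents $H_1,\dots,H_m\in(0,1)$.

The exponents may differ, as in [1], and may lie below $1/4$. We write
$$
H=\max_iH_i,\qquad I_*=\{i:H_i=H\},\qquad \Sigma=\sum_iV_iV_i^\top,\qquad W_i=D\Phi\,V_i.
$$
Thus $\Sigma$ is the covariance of the gradient noise. When the noise comes from reweighting examples or perturbing labels, each $V_i$ is a gradient field.

We say that *SGD has limit $z$ on the scale $k_\eta$* if the following hold as $\eta\to0$:

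- The process $\Phi(w_{\lfloor tk_\eta\rfloor})$ converges in law, uniformly on $[0,T]$, to $z_t$, where $z_0=\Phi(w_0)$.
- For every $t_0>0$, the distance $|w_k-\Phi(w_k)|$ tends to zero in probability, uniformly over $t_0k_\eta\le k\le Tk_\eta$.

We assume that the limiting equation has a solution on $[0,T]$, which is automatic for compact $M$. The proofs are local, so in general they apply until the exit from a compact set.

### 3.2 Scaling Limits

**Theorem 1.** Let Assumptions 1 and 2 hold.

**(i)** If $H<1/2$, the limit on the scale $\eta^{-2}$ solves
$$
\dot z=-\frac12\sum_iP\,DV_i\,V_i .
$$
If the $V_i$ are gradient fields, this equation is
$$
\dot z=-\tfrac14\nabla_M\operatorname{tr}\Sigma(z). \tag{4}
$$

**(ii)** If $H=1/2$, the limit on the scale $\eta^{-2}$ solves the Itô equation
$$
dz=\sum_{i\in I_*}\Big(PV_i\,dB^i+\tfrac12D^2\Phi[V_i,V_i]\,dt\Big)-\frac12\sum_{i\notin I_*}P\,DV_i\,V_i\,dt .
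$$

**(iii)** If $H>1/2$, the limit on the scale $\eta^{-1/H}$ solves the Young equation
$$
dz=\sum_{i\in I_*}PV_i\,dB^i .
$$

**(iv)** If $H>1/2$ and $PV_i=0$ on $M$ for all $i$, the limit on the scale $\eta^{-(3-2H)}$ solves
$$
\dot z=H\,\Gamma(2H)\sum_{i\in I_*}DW_i\big[K^{1-2H}V_i\big].
$$

In (ii) and (iii), the $B^i$ are independent FBMs with exponent $H$.

**Remark 1.** When every $H_i$ equals $1/2$, part (ii) is the known equation of [4]. Its Stratonovich form is
$$
dz=\sum_i\Big(PV_i\circ dB^i+\tfrac12DW_i[QV_i]\,dt-\tfrac12P\,DV_i\,V_i\,dt\Big).
$$
Memory places these three terms on the separate scales $\eta^{-1/H}$, $\eta^{-(3-2H)}$ and $\eta^{-2}$. For $H<1/2$ the last term acts first. This is why (4) is a deterministic gradient flow even when the noise has a tangential component and $\Sigma$ is unrelated to the Hessian.

### 3.3 Label Noise

Let $f_i(w)$ be the residual of the network on example $i$. Perturbing the labels by $\xi_k$ gives (3) with
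$$
L=\tfrac12\sum_{i=1}^mf_i^2,\qquad V_i=\nabla f_i .
$$

**Assumption 3.** All exponents equal $H$. On $M$ we have $f=0$, and the Gram matrix $G=Df\,Df^\top$ is invertible.

In this setting the right-hand sides in both (iii) and (iv) vanish, so a finer analysis is needed. Fix $z\in M$ and rotate $f$ by a constant orthogonal matrix so that $G(z)=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$. With the rotated fields and their brackets $[V_i,V_l]=DV_l\,V_i-DV_i\,V_l$, define
$$
a_H(z)=\sum_{i<l}\kappa_H(\lambda_i,\lambda_l)\,\big(P[V_i,V_l]\big)^{\otimes2},
$$
where
$$
\kappa_H(\lambda,\lambda')=\frac{\Gamma(2H+1)^2\sin^2(\pi H)}{\pi}\int_0^\infty\frac{\omega^{4-4H}\,d\omega}{(\lambda^2+\omega^2)(\lambda'^2+\omega^2)} .
$$

**Theorem 2.** Let Assumptions 1–3 hold. For $H>1/2$, put
$$
\mathcal A_H=\tfrac12\operatorname{tr}(a_HD^2)+\beta_H\cdot\nabla,
$$
where $\beta_H$ is the smooth vector field defined by (19).

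**(i)** If $H<3/4$, the limit on the scale $\eta^{-2}$ solves $\dot z=-\frac14\nabla_M\operatorname{tr}K(z)$.

**(ii)** If $H=3/4$, the limit on the scale $\eta^{-2}$ is the diffusion with generator $\mathcal A_H-\frac14\nabla_M\operatorname{tr}K\cdot\nabla$.

**(iii)** If $H>3/4$, the limit on the scale $\eta^{-(5-4H)}$ is the diffusion with generator $\mathcal A_H$.

**Remark 2.** The threshold is sharp whenever some bracket has a nonzero tangential part at $\Phi(w_0)$. For $H>3/4$, SGD then moves a distance of order one in $o(\eta^{-2})$ steps. The limit is Markovian, although the noise has long memory.

**Remark 3.** The value $3/4$ has a simple explanation. For $H>1/2$ the residual has size $\eta^{1-H}$, so during $1/\eta$ steps it encloses an area of order $\eta^{2-2H}$. A loop in the residual displaces the weights along a bracket. The variance of this displacement is of order $\eta^{4-4H}$, while the drift toward flat minima over the same steps is of order $\eta$.

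## 4 Case Studies

### 4.1 Fractal Dimension and Test Error

**Corollary 1.** In case (i) of Theorem 1, the set $\{w_k:k\le T\eta^{-2}\}$ converges in probability, in Hausdorff distance, to a curve of finite length. The curve consists of the gradient flow trajectory from $w_0$, followed by $z([0,T])$. For every continuous risk $R$ and every $t\in(0,T]$,
$$
R(w_{\lfloor t/\eta^2\rfloor})\to R(z_t)\quad\text{in probability.}
$$

Neither limit depends on the exponents. For equal exponents, the range of the driving FBM has dimension $\min\{m,1/H\}$. When $m\ge3$, this dimension can thus be varied over all of $(2,m]$ without changing the limiting test error or generalization gap.

### 4.2 The Euler Scheme

The convergence theorem of [1] scales the noise differently from (3). Our argument also covers that scaling.

**Corollary 2.** Let all exponents equal $H<1/2$, let $\mu$ be bounded, and let
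$$
w_{k+1}=w_k-h\mu(w_k,kh)+\sum_iV_i(w_k)\big(B^i_{(k+1)h}-B^i_{kh}\big).
$$
As $h\to0$, the process $w_{\lfloor th^{-2H}\rfloor}$ converges in probability, uniformly on $[0,T]$, to the solution of $\dot z=-\frac12\sum_iDV_i\,V_i$ with $z_0=w_0$.

These steps occupy a time $Th^{1-2H}\to0$ in the stochastic equation. The corollary describes the known failure of the uncorrected scheme: on this scale the iterates ignore $\mu$, and for gradient fields they descend the noise variance.

### 4.3 Random Reshuffling

Let $L=\frac1m\sum_i\ell_i$ with smooth $\ell_i$. In each epoch, draw a fresh uniform permutation of the examples and split it into equal mini-batches $S_k$. Let $\Sigma$ be the covariance of the mini-batch gradient.

**Corollary 3.** Under Assumption 1, SGD with random reshuffling has limit (4) on the scale $\eta^{-2}$.

The regularizer is the one found in [12], [13]. The corollary shows that it governs individual runs over order $\eta^{-2}$ epochs, with no diffusion in the limit.

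### 4.4 Two Examples

**Memory can reverse the bias.** Let $w=(\theta,u)$, $L=\lambda(\theta)u^2/2$ with $\lambda>0$, and $V=\nabla(\lambda(\theta)u)$. On $M=\{u=0\}$ the sharpness is $\lambda$. The first coordinate of $\Phi$ is $\theta-\lambda'u^2/(4\lambda)+O(u^4)$, so that of $W$ is $\lambda'u/2+O(u^3)$. Theorem 1 gives
$$
\dot\theta=-\tfrac12\lambda\lambda'\quad(H<\tfrac12),\qquad \dot\theta=\tfrac12H\Gamma(2H)\lambda^{2-2H}\lambda'\quad(H>\tfrac12).
$$
The same loss and noise covariance lead to flatter minima in the first case and to sharper minima in the second.

**The second transition occurs.** Let $f_1=u_1$ and $f_2=u_2+\theta u_1$. Then $M$ is the $\theta$-axis, $\operatorname{tr}K=2+\theta^2$, and $[V_1,V_2]=\partial_\theta$. Start at the origin, which is the flattest minimum. For $H<3/4$, SGD stays within $o(1)$ of it for $T\eta^{-2}$ steps. For $H>3/4$, it diffuses away on the shorter scale $\eta^{-(5-4H)}$.

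## 5 Conclusion

We have identified the motion of SGD along a manifold of minima for every vector of Hurst exponents, with a transition at $1/2$ and, for label noise, at $3/4$. Below $1/2$, the selected minimum does not depend on the fractal dimension of the noise. The results concern the limit $\eta\to0$ for a fixed network and training set, and they do not give a numerical bound on the generalization gap. The drift $\beta_H$ is obtained as a limit of Gaussian moments. A closed form for it, and the long-time behavior of $\mathcal A_H$, remain open.

## Appendix

### A. Conventions and Standard Tools

Put
$$
n=\lfloor1/\eta\rfloor,\qquad x_k=\eta\xi_k,\qquad \delta=\eta^{\min\{1/2,\,1-H\}},
$$
so that $\eta\le\delta^2$. Block $b$ consists of steps $bn,\dots,(b+1)n-1$. Let $X_b$ be the sum of $x_k$ over this block, and let $Z_b=\Phi(w_{bn})$. We write $V$ and $W$ for the matrices with columns $V_i$ and $W_i$.

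Fix a compact $\mathcal K\subset\mathcal U$ with $\Phi(w_0)$ in its interior, and stop when $Z_b$ leaves it. The stopping is removed at the end, because the limit stays in the interior of a large $\mathcal K$ with probability close to one. Constants $C,c>0$ are independent of $\eta$. Bounds on polynomial fields of $z$ are understood locally uniformly and for each $z$-derivative.

We write $A\prec\nu$, or $A=O_\prec(\nu)$, if for each $\varepsilon>0$ the probability of $|A|>\eta^{-\varepsilon}\nu$ decays faster than every power of $\eta$. Here $|A|$ includes a supremum over compact sets of $z$ and over the polynomially many time indices in use. We may therefore substitute random values of $z$.

We use Wick's formula, hypercontractivity and the Gaussian Poincaré inequality [21], together with two further results.

**(Y) Young integration** [22]. If $\alpha+\theta>1$, then on any grid in $[0,T]$ the partial sums $\sum g_j\Delta X_j$ have $\theta$-Hölder seminorm at most $C(|g_0|+\|g\|_\alpha)\|X\|_\theta$. If $\theta>1/2$ and $W$ is smooth with compact support, the solution of $dz=W(z)dX$ is continuous in $X\in C^\theta$. Its flow maps are Lipschitz, and an Euler step of length $\tau$ has error $O(\tau^{2\theta})$, uniformly on bounded sets of $C^\theta$.

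**(D) Diffusion approximation** [23, Theorem 7.4.1]. Let $a\succeq0$ and $\beta$ be smooth with compact support. Suppose that, uniformly on $[0,T]$, adapted processes satisfy
$$
z^\eta_t=z_0+\int_0^t\beta(z^\eta_s)ds+\mathsf M^\eta_t+o_P(1),\qquad [\mathsf M^\eta]_t=\int_0^ta(z_s^\eta)ds+o_P(1),
$$
where $\mathsf M^\eta$ is a martingale whose largest jump tends to zero in $L^2$. Then $z^\eta$ converges in law to the diffusion with generator $\frac12\operatorname{tr}(aD^2)+\beta\cdot\nabla$.

To apply (D) to a stopped process, we cut off the coefficients outside $\mathcal K$ and continue with that diffusion after the stopping time.

### B. Polynomials of the Noise

The Mandelbrot–Van Ness representation [19] reads $\xi_k^i=\int\varphi_i(k-u)\,d\tilde B_u^i$, where $\tilde B$ is a Brownian motion and
$$
\varphi_i(s)=c_i\big((s+1)_+^{H_i-1/2}-s_+^{H_i-1/2}\big).
$$
Let $\mathcal F_b$ be generated by the increments of $\tilde B$ before time $bn$, and $\mathcal G_j$ by those after time $-jn$. For $s\ge1$ we have $|\varphi_i(s)|\le Cs^{H-3/2}$ and $|\varphi_i'(s)|\le Cs^{H-5/2}$. Hence, for $k\ge1$,
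$$
\|\mathbb E[\xi_k\mid\mathcal F_0]\|_2\le Ck^{H-1},\qquad \|\mathbb E[\xi_{k+1}-\xi_k\mid\mathcal F_0]\|_2\le Ck^{H-2}. \tag{5}
$$
The decay of the correlations gives
$$
\eta^2\sum_{j,k}e^{-c\eta(|j|+|k|)}|\rho_{H_i}(j-k)|\le C\delta^2. \tag{6}
$$

A random field is *admissible of degree $p$* if it has the form
$$
A(z)=\sum_{k_1,\dots,k_p<n}a^\eta_{\mathbf k}(z)[x_{k_1},\dots,x_{k_p}],\qquad |a_{\mathbf k}^\eta(z)|\le Ce^{-c\eta|\mathbf k|_1}, \tag{7}
$$
with deterministic coefficients, and the step functions $s\mapsto a^\eta_{\lfloor s/\eta\rfloor}(z)$ and their $z$-derivatives converge in $L^1(\mathbb R^p)$ as $\eta\to0$. We write $A_b$ for the field evaluated on the noise shifted by $bn$. Admissibility is preserved by products, $z$-derivatives and geometrically weighted sums of backward shifts.

More generally, an $\mathcal F_1$-measurable field in a fixed finite sum of Wiener chaoses has *size $\nu$* if
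$$
\|A\|_2\le C\nu,\qquad \|A-\mathbb E[A\mid\mathcal G_j]\|_2\le C\nu j^{-c}\quad(j\ge1).
$$

**Lemma 1.**

(a) An admissible field of degree $p$ has size $\delta^p$. Sizes multiply under products. A field of size $\nu$ is $O_\prec(\nu)$.

(b) If all exponents equal $H>1/2$ and $A$ is admissible of degree $p$, then $\delta^{-p}\mathbb EA$ converges locally uniformly to a smooth function.

(c) Let $A$ have size $\nu$, and let $\delta^{-1}\le N\le\eta^{-1}$. If $z_b\in\mathcal K$ is any random sequence with $z_{b+1}-z_b\prec\delta$, then
$$
\max_{j\le TN}\Big|\sum_{b<j}(A_b-\mathbb EA)(z_b)\Big|=o_P(N\nu).
$$

*Proof.* (a) Wick's formula expresses $\mathbb E|A|^2$ through pairings of $2p$ indices. Each pair contributes at most (6), so $\|A\|_2\le C\delta^p$. By the same estimate, discarding monomials with an index below $-jn/2$ costs $C\delta^pe^{-cj}$. For the remaining polynomial $A'$, the Poincaré inequality conditional on $\mathcal G_j$ and (5) give
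$$
\|A'-\mathbb E[A'\mid\mathcal G_j]\|_2\le\sum_k\|\partial_{x_k}A'\|_2\,\|\mathbb E[x_k\mid\mathcal F_{-j}]\|_2\le C\delta^{p-1}(jn)^{H-1}\le C\delta^pj^{H-1}.
$$
The claim on products follows from hypercontractivity and Hölder's inequality. Hypercontractivity, Sobolev embedding in $z$ and a union bound give the last claim.

(b) The functions $\eta^{2H-2}\rho_H(\lfloor s/\eta\rfloor-\lfloor t/\eta\rfloor)$ converge to $H(2H-1)|s-t|^{2H-2}$ and are bounded by a multiple of it. Apply dominated convergence in Wick's formula. All $z$-derivatives are uniformly bounded, so the limit is smooth.

(c) The fields $A_{-j-1}$ and $\mathbb E[A_0\mid\mathcal G_j]$ are independent. Thus $|\operatorname{Cov}(A_0,A_j)|\le C\nu^2j^{-c}$. A centered sum over $q=\lceil\delta^{-1/2}\rceil$ consecutive blocks is therefore $O_\prec(\nu q^{1-c'})$, uniformly in $z$. Freezing $z_b$ at the start of such a group costs $O_\prec(\nu q^2\delta)$. Sum over the groups. The incomplete last group contributes $O_\prec(q\nu)$. ∎

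The next lemma shows that long memory is harmless for a field whose mean ignores constant shifts of the noise.

**Lemma 2.** Let all exponents equal $H>1/2$. Let $A$ be a sum of forms (7) of degrees $q\le p$, with the coefficient bound in degree $q$ multiplied by $\delta^{p-q}$. Suppose that $\mathbb EA$ is unchanged when every $x_k$ is replaced by $x_k+\eta\gamma$, for any $\gamma\in\mathbb R^m$. Then
$$
\|\mathbb E[A_j\mid\mathcal F_0]-\mathbb EA\|_2\le C\delta^p(1+j)^{H-2}\qquad(j\ge0).
$$

*Proof.* For bounded $j$, use the moment bound of Lemma 1(a). Otherwise expand $A-\mathbb EA$ in Wick products. By (6), the coefficients in degree $q\ge1$ satisfy $|g_{\mathbf k}|\le C\delta^{p-q}e^{-c\eta|\mathbf k|_1}$. After the shift, the mean of this component is $\eta^q\sum_{\mathbf k}g_{\mathbf k}[\gamma,\dots,\gamma]$. By hypothesis, the symmetrization of $\sum_{\mathbf k}g_{\mathbf k}$ is therefore zero.

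Conditioning a Wick product replaces each factor by its conditional expectation. Put $\hat x_k=\mathbb E[x_{jn+k}\mid\mathcal F_0]$. For $|k|\le jn/2$, (5) gives
$$
\|\hat x_k\|_2\le C\eta\delta,\qquad \|\hat x_k-\hat x_0\|_2\le C\eta\delta\,(\eta|k|)\,j^{H-2}.
$$
Terms with an index outside this range contribute $C\delta^pe^{-cj}$. In the others, replace each $\hat x_k$ by $\hat x_0$. The cost is at most $C\delta^{p-q}\eta^{-q}(\eta\delta)^qj^{H-2}$. What remains would vanish if all indices were included, so it is also bounded by $C\delta^pe^{-cj}$. ∎

### C. Reduction to the Manifold

**Lemma 3.** Let $b_0=\lceil\log^2\eta\rceil$. Within every block, $\Phi(w_k)-Z_b\prec\delta$. Also $Z_b-\Phi(w_0)\prec\delta$ for $b\le b_0$, and $w_k-\Phi(w_k)\prec\delta$ for $k\ge b_0n$. For each $\bar p\ge2$ there are admissible fields $F^{(p)}$ of degree $p$ such that
$$
Z_{b+1}-Z_b=\sum_{p=1}^{\bar p}F_b^{(p)}(Z_b)+O_\prec(\delta^{\bar p+1})\qquad(b\ge b_0). \tag{8}
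$$
On $M$, the first two fields are
$$
F^{(1)}=WX_0,\qquad F^{(2)}=\sum_{k=0}^{n-1}\Big(DW[u_k]x_k+\tfrac12D^2\Phi\big[(Vx_k-\eta Ku_k)^{\otimes2}\big]\Big), \tag{9}
$$
where
$$
u_k=\sum_{j<k}(I-\eta K)^{k-1-j}QVx_j+\sum_{0\le j<k}PVx_j .
$$

*Proof.* By the *degree $p$ part* of an expression we mean its Taylor coefficient of $s^p$ after $x$ is replaced by $sx$.

*Step 1: one block.* Run (3) from a point $w$ in a compact subset of $\mathcal U$. Let $\theta_{p,k}(w)$ be the degree $p$ part of the $k$th iterate, for $k\le n$. The sequence $\theta_{0,k}$ is gradient descent, which converges to gradient flow with all $w$-derivatives. For $p\ge1$,
$$
\theta_{p,k+1}=\big(I-\eta\nabla^2L(\theta_{0,k})\big)\theta_{p,k}+\eta\,q_{p,k}+q'_{p,k}x_k .
$$
Here $q_{p,k}$ and $q'_{p,k}$ are polynomials in $\theta_{1,k},\dots,\theta_{p-1,k}$, of degrees $p$ and $p-1$ in the noise. Their coefficients are derivatives of $L$ and $V$ at $\theta_{0,k}$.

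Apply variation of constants and induct on $p$. The first forcing term is summed at most $n$ times with weight $\eta$. The second introduces a new noise index. Hence $\theta_{p,k}$ has the form (7), uniformly in $k$. Its coefficients are built from Riemann sums and converge when $\eta k$ converges. In particular, $\theta_{p,n}$ is admissible and $\theta_{p,k}\prec\delta^p$.

Since $x_k\prec\eta$, the sum $\sum_{p\le\bar p+1}\theta_{p,k}$ satisfies (3) up to $O_\prec(\eta\delta^{\bar p+1})$ per step. The variable $\sum_{0\le k<n}|x_k|$ has bounded mean and is a supremum of Gaussian linear forms of variance $O(\delta^2)$. By Gaussian concentration, it is at most $C$ outside an event of probability $e^{-c/\delta^2}$. Gronwall's inequality now gives
$$
w_k=\sum_{p\le\bar p}\theta_{p,k}(w)+O_\prec(\delta^{\bar p+1}). \tag{10}
$$
Denote this truncated sum at the end of block $b$ by $\Theta_b(w)$.

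*Step 2: attraction.* By (2), gradient descent changes $\Phi$ by $O(\eta)$ in a block. By (10), SGD changes it by $O_\prec(\delta)$. After a bounded number of blocks, the iterate enters any prescribed neighborhood of $\Phi(w_0)$. From then on,
$$
|w_{(b+1)n}-Z_{b+1}|\le(1-c)|w_{bn}-Z_b|+O_\prec(\delta),
$$
because $\|Q(I-\eta K)^n\|\le1-2c$. This distance is $O_\prec(\delta)$ for $b\ge b_0/2$, which proves the first assertions.

*Step 3: an approximately invariant graph.* Choose a transversal coordinate $y=Y(w)$ and a map $\Psi$ such that $w=\Psi(\Phi(w),Y(w))$ near $M$. In general we take $Y(w)=w-\Phi(w)$ and $\Psi(z,y)=\Phi(z)+y$. Under Assumption 3 we may instead take $Y=f$, with $\Psi(z,y)$ the point near $M$ at which $(\Phi,f)=(\Phi(z),y)$.

With $w=\Psi(z,y)$, set
$$
\mathcal Z_b(z,y)=z+\Phi(\Theta_b(w))-\Phi(w),\qquad \mathcal Y_b(z,y)=Y(\Theta_b(w)).
$$
At zero noise and $y=0$, the derivative $\Lambda=\partial_y\mathcal Y_b$ is $Q(I-\eta K)^n$ or $(I-\eta G)^n$, respectively. In both cases $\|\Lambda\|\le1-2c$.

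We construct $R=\sum_{p=1}^{\bar p}R^{(p)}$ so that
$$
R_{b+1}\big(\mathcal Z_b(z,R_b(z))\big)=\mathcal Y_b(z,R_b(z)) \tag{11}
$$
through degree $\bar p$. The degree $p$ part of (11) reads $R^{(p)}_{b+1}=\Lambda R_b^{(p)}+J_b^{(p)}$, where $J^{(p)}$ is admissible and involves only lower-degree parts of $R$. It has the admissible solution
$$
R_b^{(p)}=\sum_{l\ge0}\Lambda^lJ^{(p)}_{b-1-l}.
$$
By Taylor's theorem and Lemma 1(a), (11) then holds up to $O_\prec(\delta^{\bar p+1})$.

For $y\prec\delta$, the $y$-derivative of $\mathcal Y_b-R_{b+1}\circ\mathcal Z_b$ is $\Lambda+O_\prec(\delta)$. Consequently $e_b=Y(w_{bn})-R_b(Z_b)$ satisfies
$$
|e_{b+1}|\le(1-c)|e_b|+O_\prec(\delta^{\bar p+1})\qquad(b\ge b_0/2).
$$
Thus $e_b\prec\delta^{\bar p+1}$ for $b\ge b_0$. Defining $F^{(p)}$ as the degree $p$ part of $\mathcal Z_0(z,R_0(z))$ proves (8).

*Step 4: the first two terms.* For $z\in M$, run one block from $\Psi(z,R_0(z))$. The degree one part of the iterate solves $u_{k+1}=(I-\eta K)u_k+Vx_k$. By Step 3, its normal part is stationary and $Pu_0=0$. This gives the stated formula for $u_k$. By (2),
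$$
\Phi(w_{k+1})-\Phi(w_k)=W(w_k)x_k+\tfrac12D^2\Phi(w_k)\big[(w_{k+1}-w_k)^{\otimes2}\big]
$$
through degree two. Summing over the block gives (9). ∎

### D. Proof of Theorem 1

On the normal space, put $S_i=\sum_{k\ge1}\rho_{H_i}(k)(I-\eta K)^{k-1}$. Taking expectations in (9) and using (1), we find that on $M$
$$
\mathbb EF^{(2)}=\eta^2\sum_i\Big(n\,DW_i[S_iQV_i]+\frac{n^{2H_i}-n}{2}DW_i[PV_i]+\frac n2D^2\Phi[V_i,V_i]\Big)+O(\eta\delta). \tag{12}
$$
In every case below, the first $b_0$ blocks are negligible by Lemma 3.

*Parts (i) and (ii).* Here $\delta^2=\eta$, and block $b$ corresponds to time $\eta b$. If $H_i<1/2$, then $S_i\to-\frac12I$ by (1). The $i$th term of $\eta^{-1}\mathbb EF^{(2)}$ therefore tends to
$$
-\tfrac12DW_i[V_i]+\tfrac12D^2\Phi[V_i,V_i]=-\tfrac12P\,DV_i\,V_i .
$$
If $H_i=1/2$, it tends to $\frac12D^2\Phi[V_i,V_i]$. Use (8) with $\bar p=2$. Its errors total $O_\prec(\eta^{1/2})$, and Lemma 1(c) allows us to replace $F^{(2)}$ by its mean.

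Split the partial sums of $F_b^{(1)}(Z_b)$ as $\mathsf I+\mathsf M$, according to whether $H_i<1/2$ or $H_i=1/2$. The process $\mathsf M$ is a martingale. Burkholder's inequality and $F^{(2)}\prec\eta$ give $\|Z-\mathsf I\|_{1/2}\prec1$ on the time grid.

Let $H'$ be the largest exponent below $1/2$, if there is one, and fix $\theta\in(1/2,1-H')$. For the coordinates entering $\mathsf I$,
$$
\sum_{b=j}^{j+q-1}X_b^i\prec\eta^{1-H'}q^{H'}\le\eta^{1-H'-\theta}(\eta q)^\theta .
$$
By (Y),
$$
\|\mathsf I\|_{1/2}\le O_\prec(\eta^{1-H'-\theta})\big(1+\|Z-\mathsf I\|_{1/2}+\|\mathsf I\|_{1/2}\big).
$$
Absorbing the last term shows that $\mathsf I\to0$ uniformly in probability.

By Lemma 1(c), the quadratic variation of $\mathsf M$ is $\int\sum_{H_i=1/2}W_i^{\otimes2}(Z)\,dt+o_P(1)$. Now (D) gives both limits. For gradient fields, $DV_i\,V_i=\frac12\nabla|V_i|^2$, which gives (4).

*Part (iii).* Let $\tau=n\eta^{1/H}$, so that $\tau^H\sim\delta$. Let $\hat X$ be the piecewise linear path with increment $X_b$ on $[b\tau,(b+1)\tau]$. By self-similarity, we may realize $\hat X^i$ as the interpolation of $\eta^{1-H_i/H}B^i$, for fixed independent FBMs $B^i$ with exponents $H_i$.

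Fix $\theta\in(1/2,H)$. For $i\in I_*$, the path $\hat X^i$ converges to $B^i$ in $C^\theta$. For the other coordinates,
$$
\|\hat X^i\|_\theta\prec\eta^{1-H_i/H}\max\{1,\tau^{H_i-\theta}\}\le C\big(\eta^{1-H_i/H}+\eta^{H-H_i}\big),
$$
so they tend to zero. By (8), $Z_{b+1}=Z_b+W(Z_b)X_b+O_\prec(\tau^{2H})$. Each block thus differs from the Young flow driven by $\hat X$ by $O_P(\tau^{2\theta})$, uniformly in $b$. The flow maps are Lipschitz, so the total error is $O_P(\tau^{2\theta-1})$. The continuity statement in (Y) completes this case.

*Part (iv).* Now $F^{(1)}=0$. For $i\in I_*$, a Riemann sum gives
$$
\eta^{2H-1}S_i\to H(2H-1)\int_0^\infty s^{2H-2}e^{-sK}ds=H\Gamma(2H)K^{1-2H}.
$$
For the other indices the limit is zero. Since $\eta=o(\delta^2)$, formula (12) shows that $\delta^{-2}\mathbb EF^{(2)}$ converges to the stated vector field. Take $N=\delta^{-2}$ blocks per unit time, which amounts to $\eta^{-(3-2H)}$ steps. The errors in (8) total $O_\prec(\delta)$. Lemma 1(c) and Gronwall's inequality finish the proof. ∎

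### E. Proof of Theorem 2

*Step 1: the quadratic term.* We have $V=Df^\top$ and $\nabla L=Vf$. The field $W$ vanishes on $M$, so there is a bilinear map $\Omega$, depending on $z$, with $DW[u]x=\Omega[Df\,u,x]$. By (2), $Wf=0$. Expanding this identity to second order shows that $\Omega$ is antisymmetric.

Since $DW_l[V_i]=\Omega[Ge_i,e_l]$ and $G$ is symmetric, $\sum_iDW_i[V_i]=0$. Therefore
$$
\frac12\sum_iD^2\Phi[V_i,V_i]=-\frac12\sum_iP\,DV_i\,V_i=-\frac14\nabla_M\operatorname{tr}K=:g. \tag{13}
$$
In a basis that diagonalizes $G$, we also have
$$
P[V_i,V_l]=DW_l[V_i]-DW_i[V_l]=(\lambda_i+\lambda_l)\,\Omega[e_i,e_l]. \tag{14}
$$
For $H\le1/2$, the theorem follows from (13) and Theorem 1.

Let $H>1/2$, and apply Lemma 3 with $\bar p=4$ and $Y=f$. One step of SGD is $w\mapsto w+V(w)(x_k-\eta y)$, where $y=f(w)$. Along the run that defines $F$, the coordinate $\Phi(w_k)$ has no part of degree one. Hence the parts $r_k$ and $\tilde r_k$ of degrees one and two of $y_k$ are the stationary solutions of
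$$
\Delta r_k=Gv_k,\qquad \Delta\tilde r_k=-\eta G\tilde r_k+G'[r_k]v_k+\tfrac12D^2f[Vv_k,Vv_k]. \tag{15}
$$
Here $v_k=x_k-\eta r_k$, $\Delta$ is the forward difference, and $G'$ is the derivative of the Gram matrix in $y$. Formula (9) becomes
$$
F^{(2)}=\sum_{k=0}^{n-1}\Omega[r_k,x_k]+\frac12\sum_{k=0}^{n-1}D^2\Phi[Vv_k,Vv_k]. \tag{16}
$$
The law of the noise is rotation invariant. Thus $\mathbb E[r_k\otimes x_k]$ is diagonal in an eigenbasis of $G$, and the first sum has mean zero. By (13), $\mathbb EF^{(2)}=\eta g+O(\eta\delta)$.

*Step 2: cancellation at frequency zero.* Replace $x_k$ by $x_k+\eta\gamma$. By (15), $r_k$ becomes $r_k+\gamma$, $v_k$ is unchanged, and $\tilde r_k$ becomes $\tilde r_k+\dot r_k$. Here $\dot r$ is the stationary solution of
$$
\Delta\dot r_k=-\eta G\dot r_k+G'[\gamma]v_k .
$$
Equivalently, $\dot r$ is the derivative of $r$ with respect to $G$ in the symmetric direction $G'[\gamma]$.

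Since $\Omega[r_k,x_k]=\Omega[r_k,v_k]$ and $\mathbb Ev_k=0$, both sums in (16) keep their means. Lemma 2 applies to each of them.

To treat $F^{(3)}$, use the invertibility of $G$ to write the increment of $\Phi$ in one step as a smooth function
$$
\alpha(z,y)\Delta y+O(|\Delta y|^2),\qquad \alpha(z,0)=0 .
$$
Let $\alpha_1$ and $\alpha_2$ be the first two Taylor terms of $\alpha$ in $y$. The motion of $z$ first contributes in degree four. Also $\Delta r\prec\eta$ and $\Delta\tilde r\prec\eta\delta$. Hence $F^{(3)}=\tilde F+O_\prec(\eta\delta)$, where
$$
\tilde F=\sum_{k=0}^{n-1}\Big(\alpha_1[r_k]\Delta\tilde r_k+\alpha_1[\tilde r_k]\Delta r_k+\alpha_2[r_k,r_k]\Delta r_k\Big).
$$
By (15), this is a form (7) of degree three.

Consider the mean of $\tilde F$ after the shift. The terms without $\gamma$ are odd in the noise and have mean zero. The terms $\alpha_1[\gamma](\Delta\tilde r+\Delta\dot r)$ and $\alpha_2[\gamma,\gamma]\Delta r$ have mean zero by stationarity. What remains is linear in $\gamma$:
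$$
\Xi\gamma:=n\,\mathbb E\big(\alpha_1[r]\Delta\dot r+\alpha_1[\dot r]\Delta r+2\alpha_2[\gamma,r]\Delta r\big).
$$
For every positive definite $G$, the matrix $\mathbb E[r_k\otimes r_{k+1}]$ is symmetric, again by diagonalization. Stationarity then gives
$$
\mathbb E[r\otimes\Delta r]=-\tfrac12\mathbb E[\Delta r\otimes\Delta r]. \tag{17}
$$
The right-hand side and its derivatives in $G$ are $O(\eta^2)$. Using (17) and its derivative in the direction $G'[\gamma]$, we obtain $\Xi=O(\eta)$.

Put $\hat F=\tilde F-\Xi X_0/(n\eta)$. Its mean is zero under every constant shift, and $F^{(3)}=\hat F+O_\prec(\eta\delta)$. Since $\eta\le\delta^2$, Lemma 2 applies to $\hat F$ with $p=3$.

*Step 3: martingale decomposition.* Set $\bar F=F^{(2)}-\mathbb EF^{(2)}$ and $A=\bar F+\hat F$. Define
$$
\chi_b=\sum_{j\ge0}\mathbb E[A_{b+j}\mid\mathcal F_b],\qquad \mathsf D_b=A_b+\chi_{b+1}-\chi_b .
$$
The series converges by Lemma 2, because $H<1$. By construction, $\mathbb E[\mathsf D_b(z)\mid\mathcal F_b]=0$.

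The field $\chi_0$ has size $\delta^2$. Indeed, the conditional expectations on $\mathcal F_0$ and $\mathcal G_l$ commute. Projecting the $j$th summand onto $\mathcal G_l$ therefore has error at most $C\delta^2\min\{(1+j)^{H-2},l^{-c}\}$, and these errors sum to $C\delta^2l^{-c'}$. It follows that $\mathsf D_0$ also has size $\delta^2$.

Let $\hat Z_b=Z_b+\chi_b(Z_b)$, so that $\hat Z_b-Z_b\prec\delta^2$. Expanding $\chi_{b+1}(Z_{b+1})$ at $Z_b$ and using (8) gives
$$
\hat Z_{b+1}-\hat Z_b=\Big(\mathsf D_b+\eta g+F_b^{(4)}+D\chi_{b+1}F_b^{(2)}\Big)(Z_b)+O_\prec(\delta^5+\eta\delta). \tag{18}
$$

*Step 4: the coefficients.* Define
$$
\beta_H=\lim_{\eta\to0}\delta^{-4}\Big(\mathbb EF^{(4)}+\sum_{j\ge1}\mathbb E\big[D\bar F_j\,F_0^{(2)}\big]\Big). \tag{19}
$$
Each term converges by Lemma 1(b). By Lemma 2, the normalized series and each of its derivatives are dominated by $C\sum j^{H-2}$. Thus the limit exists and is smooth. The last two fields in (18) have total mean $\delta^4(\beta_H+o(1))$, since $\hat F$ contributes only $O(\delta^5)$.

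The sum of the $\mathsf D_b-A_b$ telescopes, so
$$
\mathbb E\mathsf D_0^{\otimes2}=\sum_{j\in\mathbb Z}\operatorname{Cov}(A_0,A_j).
$$
The field $\hat F$ and the second sum in (16) have $L^2$ norms $O(\delta^3)$ and $O(\eta)$, both of which are $o(\delta^2)$. By Lemma 2 and dominated convergence, they contribute $o(\delta^4)$ to this series.

It remains to treat the first sum in (16). In an eigenbasis of $G$, its summand is
$$
\eta\sum_{i<l}\Omega[e_i,e_l]\,\big(r_k^i\xi_k^l-r_k^l\xi_k^i\big).
$$
Different pairs are uncorrelated. The sequence $r^i$ is obtained from $\xi^i$ by the filter
$$
h_i(\vartheta)=\frac{\eta\lambda_i}{e^{\mathrm i\vartheta}-1+\eta\lambda_i}.
$$
Let $\psi$ be the spectral density of $\xi^i$ with respect to $d\vartheta/2\pi$. It is bounded by $C|\vartheta|^{1-2H}$, and at zero it is asymptotic to $\Gamma(2H+1)\sin(\pi H)|\vartheta|^{1-2H}$. The sequence $r^i\xi^l-r^l\xi^i$ has spectral density
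$$
\phi\longmapsto\frac1{2\pi}\int_{-\pi}^{\pi}|h_i(\vartheta)-h_l(\phi-\vartheta)|^2\,\psi(\vartheta)\psi(\phi-\vartheta)\,d\vartheta .
$$
This function is continuous at zero, because $h_i(0)=h_l(0)$ makes the integrands uniformly integrable. Its value at zero is therefore the long-run variance.

Put $\phi=0$ and $\vartheta=\eta\omega$. The factor $|h_i(\eta\omega)-h_l(-\eta\omega)|^2$ is at most $C\min\{\omega^2,\omega^{-2}\}$ and tends to
$$
\frac{(\lambda_i+\lambda_l)^2\omega^2}{(\lambda_i^2+\omega^2)(\lambda_l^2+\omega^2)} .
$$
The prefactor for one block is $n\eta^2\cdot\eta^{3-4H}\sim\delta^4$. Dominated convergence and (14) give
$$
\mathbb E\mathsf D_0^{\otimes2}=\delta^4\big(a_H+o(1)\big).
$$
The bounds on $z$-derivatives show that $a_H$ is smooth.

*Step 5: the limit.* Take $N=\min\{\eta^{-1},\delta^{-4}\}$ blocks per unit time. The errors in (18) total $O_\prec(\delta)$. Apply Lemma 1(c) to $F^{(4)}_0+D\chi_1F_0^{(2)}$ and to $\mathsf D_0^{\otimes2}$, both of size $\delta^4$. The martingale $\sum_b\mathsf D_b(Z_b)$ has vanishing jumps by hypercontractivity. Hence (D) applies, with generator
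$$
(\lim N\eta)\,g\cdot\nabla+(\lim N\delta^4)\,\mathcal A_H .
$$
Since $\delta^4=\eta^{4-4H}$, the two limits equal $(1,0)$, $(1,1)$ and $(0,1)$ in the three cases. In the last case, $Nn\sim\eta^{-(5-4H)}$. ∎

### F. Proofs of the Corollaries

*Proof of Corollary 1.* By (10), any fixed number of initial blocks follows gradient flow. This trajectory converges exponentially and so has finite length. If that number of blocks is large, Step 2 of Lemma 3 keeps all later iterates arbitrarily close to their images under $\Phi$. Theorem 1(i) gives the remaining assertions. ∎

*Proof of Corollary 2.* Put $\eta=h^H$, $L=0$, $M=\mathbb R^d$ and $\Phi=\mathrm{id}$. The scheme is (3) with an extra term $O(\eta^{1/H})$ per step. By the Gronwall estimate in Step 1 of Lemma 3, this adds $O(\eta^{1/H-1})=o(\eta)$ to (8). The proof of Theorem 1(i) applies unchanged. ∎

*Proof of Corollary 3.* The algorithm is (3) with $V_i=-\nabla\ell_i$ and $\xi_k^i=\mathbf 1_{\{i\in S_k\}}/|S_k|-1/m$. Extend the independent epochs to negative times. Let $E$ be the number of steps in an epoch, take $n$ to be the multiple of $E$ nearest to $1/\eta$, and put $\delta=\eta^{1/2}$.

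The noise is bounded and centered. A monomial has nonzero mean only if every epoch in it occurs at least twice. Counting these monomials gives $\|A\|_{2q}\le C_q\delta^p$ for each form (7). Also $\sum_{0\le k<n}|x_k|\le C$. These are the probabilistic inputs to Lemma 3, so that lemma holds.

Truncating an admissible field to its last $b_0$ blocks causes an error smaller than every power of $\eta$ and makes its shifts $b_0$-dependent. By the Marcinkiewicz–Zygmund inequality, centered sums over $q$ blocks are $O_\prec(\delta^p\sqrt q)$. Thus Lemma 1(c) holds for these fields.

The noise sums to zero in each epoch, so $F^{(1)}=0$. Put $\Upsilon=\mathbb E\xi_k^{\otimes2}$. Different epochs are uncorrelated. Within one epoch, exchangeability and the zero sum give
$$
\sum_{j<k}\mathbb E[\xi_j\otimes\xi_k]=-\frac E2\Upsilon .
$$
Taking expectations in (9) yields
$$
\mathbb EF^{(2)}=-\frac\eta2\sum_{i,l}\Upsilon_{il}\,P\,DV_i\,V_l+o(\eta)=-\frac\eta4\nabla_M\operatorname{tr}\Sigma+o(\eta).
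$$
Lemma 1(c) and Gronwall's inequality give (4). ∎

## References

[1] C. Tan, J. Zhang, J. Liu, and Y. Gong, "Learning non-vacuous generalization bounds from optimization," arXiv:2206.04359.

[2] G. Blanc, N. Gupta, G. Valiant, and P. Valiant, "Implicit regularization for deep neural networks driven by an Ornstein-Uhlenbeck like process," *COLT*, 2020.

[3] A. Damian, T. Ma, and J. D. Lee, "Label noise SGD provably prefers flat global minimizers," *NeurIPS*, 2021.

[4] Z. Li, T. Wang, and S. Arora, "What happens after SGD reaches zero loss? A mathematical framework," *ICLR*, 2022.

[5] G. S. Katzenberger, "Solutions of a stochastic differential equation forced onto a manifold by a large drift," *Ann. Probab.*, vol. 19, 1991.

[6] A. Shalova, A. Schlichting, and M. Peletier, "Singular-limit analysis of gradient descent with noise injection," arXiv preprint, 2024.

[7] C. Tan, J. Zhang, and J. Liu, "Understanding short-range memory effects in deep neural networks," arXiv:2105.02062.

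[8] A. Lucchi, F. Proske, A. Orvieto, F. Bach, and H. Kersting, "On the theoretical properties of noise correlation in stochastic optimization," *NeurIPS*, 2022.

[9] U. Şimşekli, O. Sener, G. Deligiannidis, and M. A. Erdogdu, "Hausdorff dimension, heavy tails, and generalization in neural networks," *NeurIPS*, 2020.

[10] M. Tuci, C. Korkmaz, U. Şimşekli, and T. Birdal, "Generalization at the edge of stability," arXiv:2604.19740.

[11] A. Orvieto, H. Kersting, F. Proske, F. Bach, and A. Lucchi, "Anticorrelated noise injection for improved generalization," *ICML*, 2022.

[12] S. L. Smith, B. Dherin, D. G. T. Barrett, and S. De, "On the origin of implicit regularization in stochastic gradient descent," *ICLR*, 2021.

[13] P. Beneventano, "On the trajectories of SGD without replacement," arXiv preprint, 2023.

[14] G. A. Gottwald and I. Melbourne, "Homogenization for deterministic maps and multiplicative noise," *Proc. R. Soc. A*, vol. 469, 2013.

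[15] Y. Liu and S. Tindel, "First-order Euler scheme for SDEs driven by fractional Brownian motions: the rough case," arXiv:1703.03625.

[16] M. Hairer and X.-M. Li, "Generating diffusions with fractional Brownian motion," *Commun. Math. Phys.*, vol. 396, 2022.

[17] A. J. Roberts, "Normal form transforms separate slow and fast modes in stochastic dynamical systems," *Physica A*, vol. 387, 2008.

[18] M. I. Gordin, "The central limit theorem for stationary processes," *Soviet Math. Dokl.*, vol. 10, 1969.

[19] B. B. Mandelbrot and J. W. Van Ness, "Fractional Brownian motions, fractional noises and applications," *SIAM Rev.*, vol. 10, 1968.

[20] K. J. Falconer, "Differentiation of the limit mapping in a dynamical system," *J. London Math. Soc.*, vol. 27, 1983.

[21] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[22] P. K. Friz and N. B. Victoir, *Multidimensional Stochastic Processes as Rough Paths*. Cambridge University Press, 2010.

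[23] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*. Wiley, 1986.
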